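\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Exact Price of Early Offers in Matching Markets\\ with Uniform Abilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When employers hire students before their grades are known, students are sorted into jobs less accurately. Beyhaghi, Dikkala and Tardos measured this loss in a two-stage game in which an early contract is signed only if both sides find it at least as good as waiting. For uniform aggregate ability, fully informative final grades, and welfare equal to ability times job quality, they placed the price of anarchy between $11/9$ and $2$. When all schools are identical they placed it between $1.11$ and $4/3$. We close both gaps. The price of anarchy is $1.3232\ldots$, a constant given by an explicit trigonometric equation, and with identical schools it is $4-2\sqrt2$. The lower bound for arbitrary schools comes from markets in which the schools that contract early have almost the same average ability but differently skewed student populations. Both upper bounds persist when job quality enters welfare through a nonnegative increasing concave function. Without concavity the factor $2$ is tight, even for identical schools that grade honestly.
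\end{abstract}

\section{Introduction}

We study a market in which graduating students are matched to jobs, and in which a pair may sign a contract before any grades exist. Three considerations decide who does so:
\begin{itemize}
\item An employer compares a random student of a given school with the student it would attract after graduation.
\item A student compares a sure offer with a job that will depend on grades not yet earned.
\item Each early contract changes the market that remains for those who wait.
\end{itemize}
This move toward early contracts is known as unraveling. It lowers welfare because a good job that is filled early may go to a weak student.

Beyhaghi, Dikkala and Tardos \cite{BDT} asked how large the loss can be, in a model based on that of Ostrovsky and Schwarz \cite{OS}. With uniformly distributed abilities they proved that at most a factor of $2$ is lost under any grading policy, and that this is tight if schools release no grades. To isolate the effect of early offers, they then let schools grade honestly. Their worst example for this game loses a factor of $11/9$, and they improved on the bound of $2$ only for identical schools. We know of no later improvement on either side.

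\medskip
\noindent{\bf Our results}

\noindent
Throughout, aggregate ability is uniform on $[0,1]$ and final grades reveal ability exactly. We use the equilibrium conditions of \cite{BDT}. They compare each early contract with the option of waiting, and we apply them also to schools whose students all sign early (Section~\ref{sec:prelim}). Our examples contain no such school.

In Section~\ref{sec:arbitrary} we show that if a student of ability $a$ in a job of quality $q$ contributes $aq$ to welfare, then the price of anarchy is exactly $\rho=1.3232\ldots$. In Section~\ref{sec:identical} we show that for identical schools it is exactly $4-2\sqrt2$.
\begin{center}
\begin{tabular}{l|cc|c}
 & lower bound in \cite{BDT} & upper bound in \cite{BDT} & exact value\\ \hline
arbitrary schools & $11/9$ & $2$ & $\rho=1.3232\ldots$\\
identical schools & $1.11$ & $4/3$ & $4-2\sqrt2=1.1715\ldots$
\end{tabular}
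\end{center}
Both upper bounds hold for welfare $af(q)$ with $f$ nonnegative, increasing and concave. If $f$ is only required to be increasing, honest grading gives no improvement over the factor $2$, even for identical schools.

In the worst market about $90\%$ of the students sign early, and their schools all have average ability close to $\tau\approx0.505$. These schools combine students of abilities $\tau(1-\sin t)$ and $\tau(1+\cos t)$, for various angles $t$. For small $t$ a school has a few stars and many students slightly below $\tau$. Its students expect little from waiting, and accept poor offers. For large $t$ most students are slightly above $\tau$, and they hold out for good offers. The stars therefore end up in poor jobs.

The matching upper bound must cover markets whose school averages are spread out arbitrarily. We attach to each equilibrium a \emph{pivot} ability, and compare it with a market where all early contracts are signed at the pivot. The comparison reduces the theorem to an inequality in one variable. We verify that inequality by monotonicity and a short table of values of elementary functions.

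\medskip
\noindent{\bf Related work}

\noindent
The closest work is \cite{BDT}. Their $11/9$ example already puts the best and the worst students in one school, and our construction develops that idea. The fraction $(2-s^2)/(2-s)$, whose maximum is $4-2\sqrt2$, appears in their proof of the $4/3$ bound as an estimate for the early jobs alone. We show that its maximum bounds the whole market and can be approached. They also study strategic grading by schools, which we do not consider.

Roth and Xing \cite{RX} document unraveling in many markets. Li and Rosen \cite{LR} explain it as insurance, and Echenique and Pereyra \cite{EP} explain it through strategic complementarities. Ostrovsky and Schwarz \cite{OS} tie it to the amount of information in transcripts. Banerjee, Kempe and Kleinberg \cite{BKK} and Banerjee, Munagala, Shen and Wang \cite{BMSW} bound the price of anarchy of competitive disclosure in selection problems, where there are no early contracts. Our use of convex test functions follows the comparison of experiments of Blackwell \cite{Bla} and the price functions of Dworczak and Martini \cite{DM}, though we need only Jensen's inequality.

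\section{Preliminaries}\label{sec:prelim}

We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$.

\paragraph{Students, schools and jobs}
There is a unit mass of students and a unit mass of jobs. Schools are infinitesimal and come in finitely many types. Type $i$ has a publicly known ability distribution $\nu_i$ with mean $a_i$, and the aggregate distribution of abilities is uniform on $[0,1]$. Job qualities have a distribution function $\mu$ with positive density on $[0,1]$. All participants are risk neutral.

\paragraph{The early contracting game}
In the first stage only a student's school is known, even to the student. A job filled at this stage receives a random student of the chosen type $i$, whose \emph{expected ability} is $a_i$. In the second stage abilities are revealed, so expected ability equals true ability, and the remaining students and jobs are matched in increasing order. The second stage is described by a nondecreasing function $\hat Q:[0,1]\to[0,1]$. A student of ability $a$ who waits gets quality $\hat Q(a)$. A job of quality $q$ that waits gets ability $\hat Q^{-1}(q)=\inf\{a:\hat Q(a)\ge q\}$, where $\inf\emptyset=1$.

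\begin{definition}\label{def:eq}
An outcome is an \emph{equilibrium} if the following hold.
\begin{enumerate}
\item Every early contract between type $i$ and quality $q$ satisfies (a) $\hat Q^{-1}(q)\le a_i$ and (b) $\int\hat Q\,d\nu_i\le q$.
\item If some students of type $i$ wait, no quality $q$ has both $\hat Q^{-1}(q)<a_i$ and $\int \hat Q\,d\nu_i<q$.
\item A better job never goes to a student of lower expected ability.
\end{enumerate}
\end{definition}

This is Definition 2.9 of \cite{BDT}. There condition 3 is stated for pairs of early contracts, and Lemma 3.1 extends it to all pairs. If a positive mass of every type waits, then the outcome determines $\hat Q$ almost everywhere. Otherwise some abilities may be missing from the second stage, and we ask that the conditions hold for some nondecreasing $\hat Q$ that agrees with the second-stage matching. Some such requirement is needed, since otherwise conditions 1 and 2 would say nothing about the outcome in which everybody signs early.

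\paragraph{Welfare}
A student of ability $a$ in a job of quality $q$ contributes $af(q)$, where $f\ge0$ is increasing. Welfare is maximized by matching in order of true ability. The \emph{price of anarchy} is the supremum, over markets and their equilibria, of optimal welfare divided by equilibrium welfare.

\paragraph{The constant $\rho$}
Put $g(t)=\sin t+\cos t$. Define angles $\alpha_*<\beta$ by
\begin{equation}\label{eq:const}
\sin\alpha_*=2\sin\beta-\cos\beta-1,\qquad
\int_{\alpha_*}^{\beta}(\cos\alpha_*-\cos t)\,g(t)\,dt=\tfrac12(\sin\beta-\sin\alpha_*)^2 .
\end{equation}
The integral is elementary, since $g(t)\cos t$ has the primitive $(t+g(t)\sin t)/2$. With $\alpha_*$ given by the first equation, the difference of the two sides of the second changes sign between $\beta=1.03091$ and $\beta=1.03092$. We take the root in this interval and set
\[
\gamma=\cos\alpha_*,\qquad u_t=\gamma+\sin t-\cos t,\qquad \rho=u_\beta .
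\]
Numerically, $\beta\approx1.030916$, $\alpha_*\approx0.202896$, $\gamma\approx0.979487$ and $\rho\approx1.323224$. Note that $du_t/dt=g(t)$ and
\begin{equation}\label{eq:top}
1+\gamma-\rho=\sin\beta-\sin\alpha_* .
\end{equation}

\section{General Setting}\label{sec:general}

We first isolate the consequences of equilibrium that the upper bounds use. Order the jobs by their rank $u\in(0,1]$. Think of $Q(u)$ as the value of the job of rank $u$, and of $x(u)$ as the expected ability of its holder.

\begin{definition}
Let $x:(0,1]\to[0,1]$ and $Q:(0,1]\to[0,\infty)$ be nondecreasing and left-continuous, and put
\[
R(a)=\sup\{Q(u):x(u)<a\},\qquad \sup\emptyset=0 .
\]
The pair $(x,Q)$ is \emph{admissible} if there are random variables $U$ and $A$, each uniform on $[0,1]$, such that
\[
E[A\mid U]=x(U)\qquad\text{and}\qquad E[R(A)\mid U]\le Q(U).
\]
\end{definition}

Monotonicity gives
\begin{equation}\label{eq:RQ}
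R(a)\ge Q(u)\ \text{ if } a>x(u),\qquad R(a)\le Q(u)\ \text{ if } a\le x(u).
\end{equation}

\begin{lemma}\label{lm:adm}
Let $f$ be concave. For every equilibrium there is an admissible pair $(x,Q)$ such that the equilibrium welfare is $\int_0^1x(u)Q(u)\,du$ and the optimal welfare is $\int_0^1uQ(u)\,du$.
\end{lemma}

\begin{proof}
Pick a random student. Let $A$ be her ability and $U$ the rank of her job, and put $Q=f\circ\mu^{-1}$. By condition 3, her expected ability is almost surely $x(U)$ for a nondecreasing left-continuous $x$. This gives $E[A\mid U]=x(U)$ and the two welfare formulas.

For almost every $u$ we have $\hat Q(a)\ge\mu^{-1}(u)$ for all $a>x(u)$. For early jobs this is condition 1(a), and for the others it is monotonicity of $\hat Q$. By left-continuity, $R\le f\circ\hat Q$. A student who waits has $f(\hat Q(A))=Q(U)$. Given an early contract between type $i$ and quality $q$, Jensen's inequality and condition 1(b) give $\int f(\hat Q)\,d\nu_i\le f(q)$. Hence $E[R(A)\mid U]\le Q(U)$.
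\end{proof}

\section{Early Contracting with Arbitrary Schools}\label{sec:arbitrary}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Suppose that aggregate ability is uniform and final grades are fully informative. For $f(q)=q$, the price of anarchy of the early contracting game is exactly $\rho$. For every nonnegative increasing concave $f$ it is at most $\rho$.
\end{theorem}

The lower bound is Example~\ref{ex:main} in Appendix~\ref{app:examples}. For the upper bound we fix an admissible pair and show that
\[
\Delta=\int(u-\rho x(u))\,Q(u)\,du\le0 .
\]

\paragraph{Normalization}
Replace $Q$ by $\min\{Q,M\}$, where $M=R(1/\rho)$. This replaces $R$ by $\min\{R,M\}$, and the pair stays admissible by Jensen's inequality. The function $Q$ decreases only where $x(u)\ge1/\rho$, and there $u-\rho x(u)\le0$. So $\Delta$ does not decrease. If $M=0$ we are done. Otherwise we divide by $M$, and assume from now on that
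\[
0\le Q\le1\qquad\text{and}\qquad R(a)=1\ \text{ for } a\ge1/\rho .
\]

\paragraph{The pivot}
For $\alpha\in[0.18,0.6]$ write
\[
\lambda=\beta-\alpha,\qquad q_\alpha=\lambda/\rho,\qquad m_\alpha=\sin\beta-\sin\alpha,\qquad w=\int_\alpha^\beta g(t)\,dt=\rho-u_\alpha .
\]
Call $(\alpha,m)$ \emph{allowed} if $m=m_\alpha$, or if $\alpha=0.6$ and $0\le m\le m_\alpha$.

\begin{lemma}\label{lm:pivot}
There are an allowed pair $(\alpha,m)$ and a number $p\in[q_\alpha,1]$ such that the ability $\tau=1/(\rho+m)$ satisfies $R(\tau-)\le p\le R(\tau+)$, and $p=q_\alpha$ unless $\tau=1/2$.
\end{lemma}

\begin{proof}
Let $\alpha_0\approx0.182$ solve $\rho+m_{\alpha_0}=2$. Consider the following curve of points $(\tau,p)$. It descends vertically from $(1/2,1)$ to $(1/2,q_{\alpha_0})$, follows $(1/(\rho+m_\alpha),q_\alpha)$ for $\alpha_0\le\alpha\le0.6$, and then runs horizontally to $(1/\rho,q_{0.6})$. The conditions $R(\tau-)\le p$ and $p\le R(\tau+)$ define two closed sets that cover the curve. The first contains its initial point and the second its final point. The curve is connected, so the two sets meet.
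\end{proof}

Fix these parameters, and put $N=\rho+m$ and $c=N-1$. We multiply all ranks and abilities by $N$ and keep the names $x,Q,R,\Delta$. The sign of $\Delta$ is unchanged. Ranks and abilities now carry Lebesgue measure on $[0,N]$, and the pivot is the ability $1$. Also $R(1+y)=1$ for $y\ge m/\rho$.

Let $\delta(u)=1-x(u)$. By \eqref{eq:RQ} and Lemma~\ref{lm:pivot}, we have $Q\le p$ where $\delta>0$, and $Q\ge p$ where $\delta<0$. Let $\omega=\rho(p-q_\alpha)\ge0$. If $\omega>0$ then $N=2$ and the mean ability is $1$. So in all cases $\omega\int_0^N\delta\,du=0$.

\paragraph{Comparison with a step}
Define
\[
D(t,q)=\sin t-q\,g(t),\qquad \Phi(z,q)=\int_\alpha^\beta\max\{z,D(t,q)\}\,dt .
\]
The line $a=1-D(t,q)$ joins the points $(a,q)=(1-\sin t,0)$ and $(1+\cos t,1)$. In the worst market these are the two possible results of waiting for a student in the school with angle $t$. Note that $D$ decreases in $q$, and increases in $t$ when $q\in[0,1]$.

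For a rank $u$, let $\theta=\theta(u)\in[\alpha,\beta]$ solve $u_\theta=u$, with $\theta=\alpha$ for $u<u_\alpha$ and $\theta=\beta$ for $u>\rho$. Let $r=(u_\alpha-u)_+$, and set
\[
e(u)=\delta\,\bigl(\rho Q-(\theta-\alpha)-\omega\bigr)-rQ-\int_\theta^\beta\bigl(\delta-D(t,Q)\bigr)_+dt .
\]
The next lemma splits $\Delta$ into a main term and two errors, one for each side of the pivot.

\begin{lemma}\label{lm:split}
We have $\Delta\le-F(\alpha,m)+\Delta^++\Delta^-$, where
\begin{align*}
F(\alpha,m)&=\int_\alpha^\beta\Bigl[\gamma\sin t+c\cos t-g(t)\cos t+\tfrac12(\cos t-c)_+^2\Bigr]dt-\frac{m^2}2,\qquad c=\rho-1+m,\\
\Delta^+&=\int_{\delta\le0}e\,du-\int_\rho^N(u-\rho)(1-Q)\,du+\int_0^c\bigl[\Phi(-y,R(1+y))-\Phi(-y,1)\bigr]dy,\\
\Delta^-&=\int_{\delta>0}e\,du-\int_0^1\bigl[\Phi(z,0)-\Phi(z,R(1-z))\bigr]dz .
\end{align*}
\end{lemma}

\begin{proof}
The function $\Phi$ is jointly convex and is nonincreasing in $q$. Admissibility and Jensen's inequality give
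\[
\int_0^N\Phi(\delta(u),Q(u))\,du\le\int_0^N\Phi(1-a,R(a))\,da .
\]
For each $u$ we have $u-\rho x=(u-\rho)_+-r-\int_\theta^\beta g+\rho\delta$ and
\[
\Phi(\delta,Q)\ge(\theta-\alpha)\delta+\int_\theta^\beta\bigl[D(t,Q)+(\delta-D(t,Q))_+\bigr]dt .
\]
Therefore
\[
(u-\rho x)Q-\Phi(\delta,Q)-\omega\delta\le(u-\rho)_+Q-\int_\theta^\beta\sin t\,dt+e(u).
\]
Integrating over $u$, and using $u_\alpha>0$, we get
\[
\Delta\le\int_0^N\Phi(1-a,R(a))\,da+\frac{m^2}2-\int_\rho^N(u-\rho)(1-Q)\,du-\int_\alpha^\beta u_t\sin t\,dt+\int_0^Ne\,du .
\]
If $R$ were the step from $0$ to $1$ at the pivot, the first integral would be
\[
\int_0^1\Phi(z,0)\,dz+\int_0^c\Phi(-y,1)\,dy=\int_\alpha^\beta\Bigl[1-c\cos t-\tfrac12(\cos t-c)_+^2\Bigr]dt .
\]
Add and subtract this quantity, and use $u_t\sin t-1=\gamma\sin t-g(t)\cos t$.
\end{proof}

We bound the two errors in turn. The intuition above the pivot is that if $R$ stays below $1$, then either the top-ranked jobs have low value or they already employ students above the pivot. Both make the market less wasteful.

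\begin{lemma}\label{lm:above}
Let $\kappa(y)=\int_\alpha^\beta(y+D(t,q_\alpha))_+\,dt$. Then
\[
\Delta^+\le B^+(\alpha,m):=\Bigl(\int_0^{m/\rho}\kappa(y)\,dy-\frac{(1-q_\alpha)m^2}2\Bigr)_+ .
\]
\end{lemma}

\begin{proof}
Put $Y=m/\rho$ and $v(y)=1-R(1+y)$ for $y>0$. The function $v$ is nonincreasing, vanishes for $y\ge Y$, and satisfies $0\le v\le1-p\le1-q_\alpha$. The difference $\Phi(-y,q)-\Phi(-y,1)$ is convex in $q$, is at most $\kappa(y)$ at $q=q_\alpha$, and is zero at $q=1$. So the last term of $\Delta^+$ is at most $\int_0^Y v(y)\kappa(y)\,dy/(1-q_\alpha)$.

Let $y_u=(x(u)-1)_+$. Where $\delta\le0$ we have $e(u)\le-\rho y_u(Q(u)-p)\le0$, because $\theta-\alpha+\omega\le\rho p$. By \eqref{eq:RQ}, $v(y)\le1-Q(u)$ for $y>y_u$. For $0<y\le y_u$ we have $v(y)\le(1-Q(u))+(Q(u)-p)$. Hence for $u>\rho$,
\[
\rho\int_0^{(u-\rho)/\rho}v(y)\,dy\le(u-\rho)(1-Q(u))+\rho y_u(Q(u)-p).
\]
Integrating over $u\in[\rho,N]$ shows that the first two terms of $\Delta^+$ sum to at most $-\rho^2\int_0^Y(Y-y)v(y)\,dy$. Thus
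\[
\Delta^+\le\int_0^Y\frac{v(y)}{1-q_\alpha}\Bigl[\kappa(y)-\rho^2(1-q_\alpha)(Y-y)\Bigr]dy .
\]
The first factor is a mixture of indicators of intervals $[0,y_1]$ with $0\le y_1\le Y$. The bracket is increasing, so its integral over $[0,y_1]$ is convex in $y_1$ and is largest at $y_1=0$ or $y_1=Y$.
\end{proof}

Below the pivot we compare areas in the plane. Set
\[
\eta=\begin{cases}1.033&\text{if }\alpha\le0.4,\\ 1&\text{if }\alpha>0.4,\end{cases}
\qquad n=w-\frac{\rho\eta\lambda}{\sqrt2}.
\]
For fixed $\eta$ we have $dn/d\alpha=\rho\eta/\sqrt2-g(\alpha)<0$. Evaluating at $\alpha=0.4$ and $\alpha=0.6$ shows that $n>0.2$ throughout. We need one calculus fact, proved in Appendix~\ref{app:proofs}.

\begin{claim}\label{cl:eta}
If $\alpha\le\theta\le t\le\beta$, $q\ge0$ and $q'=q+(t-\theta)/\rho\le1$, then $D(t,q')\le\eta\,D(\theta,q)_+$.
\end{claim}

\begin{lemma}\label{lm:below}
We have
\[
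\Delta^-\le B^-(\alpha):=\int_0^1\Bigl(\tfrac12\rho^2\eta^2D(\alpha,q)_+^2-nD(\alpha,q)_+\Bigr)_+dq .
\]
\end{lemma}

\begin{proof}
In the quadrant $z,q>0$ consider the sets
\[
\Omega=\bigl\{z<1,\ q<\min\{R(1-z),q_\alpha\}\bigr\},\qquad T_t=\{z<D(t,q)\},\qquad T'_t=\{z<\eta D(t,q)\}.
\]
Each is closed under decreasing either coordinate. Let $S(t)$ be the area of $\Omega\cap T_t$, which is nondecreasing in $t$. The map $(z,q)\mapsto(z/\eta,q)$ sends $\Omega\cap T'_t$ into $\Omega\cap T_t$. Since $-\partial_q\Phi(z,q)=\int_\alpha^\beta g(t)\mathbf 1\{z<D(t,q)\}\,dt$, we have
\begin{equation}\label{eq:gain}
\int_0^1\bigl[\Phi(z,0)-\Phi(z,R(1-z))\bigr]dz\ge\int_\alpha^\beta g(t)S(t)\,dt .
\end{equation}

\emph{A single rank.} Fix $u$ with $\delta>0$. Let $\bar Q=\min\{Q(u),q_\alpha\}$ and $\bar\theta=\alpha+\rho\bar Q\le\beta$. Since $Q\le p$, we have $\rho Q-\omega\le\rho\bar Q$, and so
\[
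e(u)\le\delta(\bar\theta-\theta)-r\bar Q-\int_\theta^\beta(\delta-D(t,\bar Q))_+\,dt .
\]
If $\theta\ge\bar\theta$, and in particular if $u\ge\rho$, then $e(u)\le0$. Otherwise let $k(z)$ be the measure of $\{t\in[\theta,\bar\theta]:D(t,\bar Q)>z\}$. As $k\le\rho\bar Q$,
\[
e(u)\le\int_\theta^{\bar\theta}\min\{\delta,D(t,\bar Q)\}\,dt-r\bar Q\le\int_0^\delta k(z)\,\mathbf 1\{z>r/\rho\}\,dz .
\]
Substitute $q=\bar Q-(t-\theta)/\rho$, which ranges over $[(\theta-\alpha)/\rho,\bar Q]$. By Claim~\ref{cl:eta}, $D(t,\bar Q)>z>0$ implies $z<\eta D(\theta,q)$. By \eqref{eq:RQ}, the rectangle $(0,\delta)\times(0,\bar Q)$ lies in $\Omega$. Hence
\begin{equation}\label{eq:one}
e(u)\le\rho\cdot\operatorname{area}\Bigl(\Omega\cap T'_\theta\cap\{q>(\theta-\alpha)/\rho,\ z>r/\rho\}\Bigr).
\end{equation}

\emph{Ranks between $u_\alpha$ and $\rho$.} Here $du=g(\theta)\,d\theta$. The set $\Omega\cap T'_\theta$ has area at most $\eta S(\theta)$. It lies below height $q_\alpha=\lambda/\rho$, and its horizontal sections shrink as $q$ grows. So at most a fraction $(\beta-\theta)/\lambda$ of it lies above height $(\theta-\alpha)/\rho$. The contribution of these ranks to $\int_{\delta>0}e$, minus the right side of \eqref{eq:gain}, is therefore at most
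\[
-\int_\alpha^\beta S(t)\,g(t)\Bigl(1-\rho\eta\,\frac{\beta-t}{\lambda}\Bigr)dt .
\]
The weight multiplying $S(t)$ changes sign once, from negative to positive, at some point $t_1$. Its integral is at least $n>0$, because $g\le\sqrt2$. Since $S$ is nondecreasing, the displayed quantity is at most $-nS(t_1)\le-nS(\alpha)$.

\emph{Ranks below $u_\alpha$.} Here $\theta=\alpha$. Integrating \eqref{eq:one} over $r>0$ bounds their contribution by
\[
\rho^2\iint_{\Omega\cap T'_\alpha}z\,dz\,dq\le\rho^2\eta^2\iint_{\Omega\cap T_\alpha}z\,dz\,dq .
\]

Let $\zeta(q)\le D(\alpha,q)_+$ be the width of $\Omega\cap T_\alpha$ at height $q$. We have shown that
\[
\Delta^-\le\int_0^1\bigl(\tfrac12\rho^2\eta^2\zeta(q)^2-n\zeta(q)\bigr)\,dq .
\]
The positive part of the integrand is nondecreasing in $\zeta\ge0$, and the lemma follows.
\end{proof}

The remaining inequality no longer involves the market. We prove it in Appendix~\ref{app:proofs}.

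\begin{lemma}\label{lm:num}
For every allowed pair, $F(\alpha,m)\ge B^+(\alpha,m)+B^-(\alpha)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lm:split}, \ref{lm:above}, \ref{lm:below} and \ref{lm:num} give $\Delta\le0$ for every admissible pair. By Lemma~\ref{lm:adm} this is the upper bound. Example~\ref{ex:main} gives equilibria whose ratio tends to $\rho$ when $f(q)=q$.
\end{proof}

\section{Early Contracting with Identical Schools}\label{sec:identical}

When all schools are alike, every student who signs early gives up the same lottery. One inequality then suffices to bound the loss.

\begin{theorem}\label{thm:identical}
Suppose that every school has uniform abilities on $[0,1]$ and final grades are fully informative. For $f(q)=q$ the price of anarchy is exactly $\rho_0=4-2\sqrt2$. For every nonnegative increasing concave $f$ it is at most $\rho_0$. Its supremum over all nonnegative increasing $f$ is $2$.
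\end{theorem}

\begin{proof}
The lower bounds are in Example~\ref{ex:identical}. For any increasing $f$, condition 3 and Chebyshev's integral inequality give $\int xQ\ge\frac12\int Q\ge\frac12\int uQ$. This is the bound of $2$ in \cite[Theorem 3.2]{BDT}.

Now let $f$ be concave, and let $2b$ be the mass of students who wait. If $b=0$, condition 1(a) forces $\hat Q=1$ above $1/2$, and then 1(b) fails for qualities below $1/2$. If $b=1/2$ there is no loss. So assume $0<b<1/2$. The pair of Lemma~\ref{lm:adm} has
\[
x(u)=\frac u{2b}\ \text{ for }u\le b,\qquad x(u)=\frac12\ \text{ for }b\le u\le1-b,\qquad x(u)=1-\frac{1-u}{2b}\ \text{ for }u\ge1-b .
\]
Write $Q(u)=\pi([0,u))$ for a nonnegative measure $\pi$ on $[0,1)$. Given $U\in(b,1-b)$ the ability $A$ is uniform, so $\int_0^1R\le Q(b+)$. In terms of $\pi$ this reads
\begin{equation}\label{eq:ident}
\int\bigl(1-x(s)-\mathbf 1\{s\le b\}\bigr)\,d\pi(s)\le0 .
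\end{equation}
We must show that $\int h\,d\pi\le0$, where $h(s)=\int_s^1(u-\rho_0x(u))\,du$. Let
\[
k=\rho_0-1-\rho_0b/2+b^2\ge\rho_0-1-\rho_0^2/16>0 .
\]
It is enough to show that $h(s)$ is at most $k$ times the integrand of \eqref{eq:ident}.
\begin{enumerate}
\item For $s\le b$, the function $h(s)=-\frac{\rho_0-1}2+s^2\bigl(\frac{\rho_0}{4b}-\frac12\bigr)$ is increasing. So $h(s)\le h(b)=-k/2\le-kx(s)$.
\item For $b<s\le1-b$, using $(1-\rho_0/2)^2=\rho_0-1$,
\[
h(s)=\frac{1-s^2}2-\rho_0\Bigl(\frac{1-s}2+\frac b4\Bigr)\le\frac{(1-\rho_0/2)^2}2-\frac{\rho_0b}4\le\frac k2=k(1-x(s)).
\]
\item For $s=1-v$ with $0<v\le b$, the ratio $h(s)/(1-x(s))=2b\bigl(1-\rho_0+v(\frac{\rho_0}{4b}-\frac12)\bigr)$ increases in $v$. At $v=b$ it is at most $k$ by the previous case.\qedhere
\end{enumerate}
\end{proof}

\appendix

\section{Appendix: Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Claim~\ref{cl:eta}]
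For $s\in[\theta,t]$ let $q(s)=q+(s-\theta)/\rho$ and $h(s)=D(s,q(s))$. Then
\[
h'(s)=(1-q(s))\cos s+q(s)\sin s-g(s)/\rho .
\]
Let $s_1=\arctan(\rho-1)\approx0.3126$. For $s_1\le s\le\beta$ we have $\rho-1\le\tan s\le1/(\rho-1)$. Hence $h'\le\max\{\sin s,\cos s\}-g(s)/\rho\le0$. This settles the case $\alpha>0.4$.

For $0.18\le s\le s_1$ put $j(s)=((\rho-1)\cot s-1)/\rho\ge0$. Expanding gives
\[
h'(s)-j(s)h(s)=-q(s)\,\frac{\sin2s-(\rho-1)}{\rho\sin s}\le0,
\]
since $\sin0.36>0.35>\rho-1$. So $h(s)\exp(-\int_\theta^sj_+)$ is nonincreasing on $[\theta,t]$. Finally,
\[
\int_{0.18}^{s_1}j(s)\,ds=\frac{\rho-1}\rho\ln\frac{\sin s_1}{\sin0.18}-\frac{s_1-0.18}\rho<0.0321<\ln1.033 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:num}]
Completing the square in $m$ gives
\begin{equation}\label{eq:F}
F(\alpha,m)=F_0(\alpha)-\frac{(m-m_\alpha)^2}2+\frac12\int_\alpha^\beta(\cos t-c)_+^2\,dt,
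\end{equation}
where
\[
F_0(\alpha)=\gamma(\cos\alpha-\cos\beta)+(\rho-1)m_\alpha+\frac{m_\alpha^2}2-\Bigl[\frac{t+g(t)\sin t}2\Bigr]_\alpha^\beta .
\]
By \eqref{eq:const} and \eqref{eq:top}, $F_0(\alpha_*)=0$ and
\begin{align*}
F_0'(\alpha)&=(\sin\alpha-\sin\alpha_*)\cos\alpha-(\gamma-\cos\alpha)g(\alpha)\\
&=(\sin\alpha-\sin\alpha_*)\Bigl[\cos\alpha-g(\alpha)\tan\frac{\alpha+\alpha_*}2\Bigr].
\end{align*}
The last bracket is decreasing and exceeds $0.2$ at $\alpha=0.6$. So $F_0\ge0$ on $[0.18,0.6]$, and $F_0$ increases on $[\alpha_*,0.6]$.

\medskip
\emph{Case 1: $m=m_\alpha$.} Here $F\ge F_0(\alpha)$. We bound $B^-$ and $B^+$ on a subinterval $(\alpha_1,\alpha_2]$ on which $\eta$ is constant. Subscripts $1$ and $2$ denote values at its endpoints.

As $\alpha$ grows, $D(\alpha,q)$ increases and $n$ decreases. So $B^-(\alpha)\le B^-(\alpha_2)$. Direct integration gives
\begin{equation}\label{eq:Bminus}
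B^-(\alpha)=\frac{\rho^2\eta^2}{6g(\alpha)}\,(\sin\alpha-2z_0)_+^2\,(\sin\alpha+z_0),\qquad z_0=\frac n{\rho^2\eta^2}.
\end{equation}

Let $K(\alpha,Y)$ be the average of $(y+D(t,q_\alpha))_+$ over $(t,y)\in[\alpha,\beta]\times[0,Y]$. It is nondecreasing in $Y$. It is also nondecreasing in $\alpha$, since $D$ increases in $t$ and $q_\alpha$ decreases. With $Y=m_\alpha/\rho$,
\[
B^+(\alpha,m_\alpha)=\lambda Y\Bigl(K(\alpha,Y)-\frac{(\rho-\lambda)m_\alpha}{2\lambda}\Bigr)_+ .
\]
The quantities $\lambda$, $Y$ and $m_\alpha/\lambda$ decrease in $\alpha$, the last being the average of the cosine on $[\alpha,\beta]$.

Let $d=(\cos\alpha-\cos\beta-q_\alpha w)/\lambda$ be the average of $D(t,q_\alpha)$ on $[\alpha,\beta]$, and let $\ell=D(\alpha,q_\alpha)_-$. For $\alpha\ge0.3$ we have $\partial_tD(t,q_\alpha)\ge1/2$. Indeed, $\partial_tD=(1-q)\cos t+q\sin t$ is affine in $q$ and concave in $t$, and it exceeds $1/2$ at the four corners of $[0.3,\beta]\times[0,0.56]$. Hence
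\[
\int_\alpha^\beta\!\int_0^Y(y+D(t,q_\alpha))_-\,dy\,dt\le\frac12\int_\alpha^\beta D(t,q_\alpha)_-^2\,dt\le\frac{\ell^3}3,
\]
and so $K(\alpha,Y)\le d+Y/2+\ell^3/(3\lambda Y)$ for every $Y>0$. For $\alpha_2\ge0.3$ it follows that, throughout the subinterval,
\begin{equation}\label{eq:Bplus}
B^+\le\lambda_1Y_1\Bigl(d_2+\frac{Y_1}2+\frac{\ell_2^3}{3\lambda_2Y_1}-\frac{(\rho-\lambda_1)\,m_{\alpha_2}}{2\lambda_2}\Bigr)_+ .
\end{equation}

The table evaluates these formulas. The column for $F_0$ gives lower bounds. The last two columns give upper bounds, from \eqref{eq:Bplus} and \eqref{eq:Bminus}, on the subinterval that ends at the given $\alpha$. The first subinterval includes its left endpoint.
\begin{center}
\begin{tabular}{c|ccrc|c|cc}
$\alpha$&$\lambda$&$m_\alpha$&\multicolumn{1}{c}{$d$}&$\ell$&$F_0(\alpha)$&$B^+$&$B^-$\\ \hline
0.18&0.8509&0.6787&&&&&\\
0.30&0.7309&0.5622&$-0.1546$&0.3954&0.0030&0&0\\
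0.40&0.6309&0.4684&$-0.0164$&0.2354&0.0110&0&0.0015\\
0.46&0.5709&0.4138&0.0677&0.1342&0.0171&0&0.0028\\
0.52&0.5109&0.3609&0.1524&0.0301&0.0235&0.0078&0.0070\\
0.56&0.4709&0.3266&0.2090&0&0.0275&0.0090&0.0110\\
0.58&0.4509&0.3097&0.2373&0&0.0294&0.0080&0.0134\\
0.60&0.4309&0.2931&0.2656&0&0.0312&0.0092&0.0161
\end{tabular}
\end{center}
On $[0.18,0.3]$, which contains $\alpha_*$, both errors are exactly zero. There the bracket in \eqref{eq:Bplus} is below $-0.02$, and so is $\sin\alpha_2-2z_0$. Thus $F_0\ge0$ suffices. On each later subinterval, the sum of the last two entries is less than the value of $F_0$ in the preceding row.

\medskip
\emph{Case 2: $\alpha=0.6$ and $0\le m\le m_\alpha$.} Here $B^-\le0.0161$, so it suffices to show $F-B^+\ge0.017$. Since $D(t,q_\alpha)>0$ on $[\alpha,\beta]$,
\[
B^+=\frac{\lambda d}\rho\,m-\frac12\Bigl(1-q_\alpha-\frac{q_\alpha}\rho\Bigr)m^2\approx0.08651\,m-0.21412\,m^2 .
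\]
This quadratic is nonnegative on $[0,m_\alpha]$ and never exceeds $0.0088$. For $m\ge0.19$, equation \eqref{eq:F} gives $F-B^+\ge0.0312-0.0054-0.0088=0.017$.

For $m\le0.19$ we have $c<\cos\beta$. So $F-B^+$ is a quadratic in $m$, with leading coefficient $-\frac12+\frac\lambda2+0.2141\ldots<0$, and it is enough to check the endpoints. We have just checked $m=0.19$. At $m=0$ we have $B^+=0$, and \eqref{eq:F} gives $F\approx0.03124-0.04296+0.02922>0.017$.
\end{proof}

\section{Lower bound examples}\label{app:examples}

In both examples we choose the second-stage map first, and then choose jobs that produce it.

\begin{lemma}\label{lm:build}
Let $\hat Q$ be strictly increasing, left-continuous and piecewise linear, with value $0$ at the lowest ability and $1$ at the highest. Suppose that its jumps occur exactly at the means of certain types, called pools, and that these means are distinct. Suppose also that
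\begin{equation}\label{eq:indiff}
\int\hat Q\,d\nu_i=\hat Q(a_i)\qquad\text{for every type } i .
\end{equation}
Let a fraction $\varepsilon\in(0,1)$ of each pool wait, together with all students of the other types. Create a job of quality $\hat Q(a)$ for each waiting student of ability $a$. For the rest of pool $i$, create early jobs with any positive density on $(\hat Q(a_i),\hat Q(a_i+))$. Then job qualities have positive density on $[0,1]$, and the outcome is an equilibrium.
\end{lemma}

\begin{proof}
Waiting abilities have positive density, so the late jobs have positive density on the range of $\hat Q$. The early jobs fill the gaps in this range. The increasing matching of the second stage is $\hat Q$. An early job $q$ of pool $i$ has $\hat Q^{-1}(q)=a_i$, which gives conditions 1(a) and 3. Condition 1(b) follows from \eqref{eq:indiff}. Finally, $\hat Q^{-1}(q)<a_i$ implies $q\le\hat Q(a_i)=\int\hat Q\,d\nu_i$, which is condition 2.
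\end{proof}

The first example gives the lower bound in Theorem~\ref{thm:main}.

\begin{example}\label{ex:main}
Scale abilities and masses by $N=1+\gamma$, so that abilities carry Lebesgue measure on $[0,N]$. This does not affect welfare ratios. Take equally spaced angles $\alpha_*=t_0<\dots<t_{k-1}=\beta$, and let $t_k=\pi/2$. For $1\le i\le k$, pool $i$ starts with the students whose abilities lie in
\[
[\,1-\sin t_i,\ 1-\sin t_{i-1}\,]\ \cup\ [\,1+\cos t_i,\ 1+\cos t_{i-1}\,].
\]
Its mass is $u_{t_i}-u_{t_{i-1}}$. Its mean is exactly $1$, because $\sin^2t_i-\sin^2t_{i-1}=\cos^2t_{i-1}-\cos^2t_i$. The fraction of its students above $1$ is $\int_{t_{i-1}}^{t_i}\sin t\,dt\big/\int_{t_{i-1}}^{t_i}g(t)\,dt$, which strictly increases with $i$. The pools cover all abilities outside $I=[1-\sin\alpha_*,1]$.

Next we separate the means. Let $\varepsilon$ be small, and put $a_i=1-(k-i)\varepsilon$ for $0\le i\le k$. Add to each pool $i<k$ its own slice of the lower half of $I$, of mass $O(\varepsilon)$, so that its mean becomes $a_i$. Let $P_i$ be the resulting fraction of pool $i$ above $1$. For small $\varepsilon$ we still have $0<P_1<\dots<P_k<1$, and no pool has students in $(a_0,1)$. Cut the rest of $I$ at $a_0,\dots,a_{k-1}$, and make each part a separate type.

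Define $\hat Q(a)=\varepsilon a/N+(1-\varepsilon)H(a)$, where
\[
H(a)=\begin{cases}
0&\text{for }a\le a_0,\\
P_1(a-a_0)/\varepsilon&\text{for }a_0\le a\le a_1,\\
P_{i+1}&\text{for }a_i<a\le a_{i+1},\ 1\le i<k,\\
1&\text{for }a>1 .
\end{cases}
\]
For pool $i$ we have $\int H\,d\nu_i=P_i=H(a_i)$. Every other type lies in an interval on which $\hat Q$ is affine. So \eqref{eq:indiff} holds, and Lemma~\ref{lm:build} gives an equilibrium. For pool $k$ we place all but a fraction $\varepsilon$ of the early jobs within $\varepsilon$ of the top of their gap.

Let $\varepsilon\to0$ and then $k\to\infty$. The quality of the job of rank $u$ converges almost everywhere to
\[
Q(u)=\begin{cases}
0&\text{for }u<u_{\alpha_*}=\sin\alpha_*,\\
\sin t/g(t)&\text{for }u=u_t,\ \alpha_*<t<\beta,\\
1&\text{for }\rho<u\le N .
\end{cases}
\]
For $u>u_{\alpha_*}$ the expected ability of its holder converges to $1$. So the equilibrium welfare tends to $\int Q\,du$ and the optimal welfare tends to $\int uQ\,du$. Integration by parts gives
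\[
\int_0^N(u-\rho)Q\,du=\frac{(N-\rho)^2}2-\int_{\alpha_*}^\beta(\rho-u_t)\sin t\,dt=\frac{(N-\rho)^2}2-\int_{\alpha_*}^\beta(\gamma-\cos t)g(t)\,dt .
\]
This is zero by \eqref{eq:const} and \eqref{eq:top}. The ratio of the two welfares therefore tends to $\rho$.
\end{example}

The second example gives both lower bounds in Theorem~\ref{thm:identical}.

\begin{example}\label{ex:identical}
There is one type, uniform on $[0,1]$, and it is a pool. Let $H$ vanish on $[0,\frac12-\varepsilon]$, rise linearly to $P=1/(2-\varepsilon)$ at $\frac12$, and equal $1$ on $(\frac12,1]$. Then $\int H=\frac12+\varepsilon P/2=P$. So $\hat Q(a)=\varepsilon a+(1-\varepsilon)H(a)$ satisfies \eqref{eq:indiff}, and Lemma~\ref{lm:build} applies. Up to a mass $\varepsilon$, place a fraction $s$ of the early jobs within $\varepsilon$ of the bottom of the gap, and the rest within $\varepsilon$ of its top.

As $\varepsilon\to0$, a mass $s$ of jobs has quality $\frac12$, the others have quality $1$, and almost all are held by students of expected ability $\frac12$. For $f(q)=q$ the optimal welfare tends to $(2-s^2)/4$ and the equilibrium welfare tends to $(2-s)/4$. At $s=2-\sqrt2$ their ratio is $4-2\sqrt2$.

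In the same equilibrium, let $f$ be an increasing function that is within $\varepsilon$, in $L^1(\mu)$, of the indicator of the best $\sqrt\varepsilon$ mass of jobs. At most a mass $\varepsilon$ of those jobs is filled late. The equilibrium welfare is $\sqrt\varepsilon/2+O(\varepsilon)$ and the optimal welfare is $\sqrt\varepsilon+O(\varepsilon)$, so the ratio tends to $2$.
\end{example}

\end{document}
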